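# The Reachable Set of a Markov Decision Process: Matching Distributions Exactly over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which probability laws are exactly the law of the cumulative reward under some policy in a finite Markov Decision Process with integer rewards. We consider long horizons and a class of targets that contains i.i.d. sums and slightly smoothed log-concave laws. Apart from a boundary case, there are only two obstructions. The entropic certainty equivalents of the target must lie between the smallest and the largest risk-sensitive gain of the process. Its generating function must also satisfy one divisibility condition, which is void in many models. Exact matching is therefore decided by a one-parameter family of classical exponential utility problems. The proof rests on an exact travelling wave of the lifted dynamics. When the divisibility condition is void, a positive fraction of the horizon can be played arbitrarily without losing the exact match.

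**Key words.** Distributional MDPs, reachable set, risk-sensitive control, generating functions, randomized controls

## 1. Introduction

Bäuerle and Vasileiadis (2026) distinguish three kinds of Markov Decision Processes (MDPs). The first optimizes an expectation, the second a risk functional, and the third steers the law of the cumulative reward toward a target. For the third kind they give a gradient method that approaches a stationary point of a characteristic function loss.

Their article leaves two basic questions open. The loss vanishes only if the target belongs to the reachable set, and this set is not described. Their experiments also suggest that optimal policies are far from unique. We address both questions for finite models and long horizons.

### 1.1. Motivation

**Problem 1.** Decide whether some policy gives the cumulative reward exactly a prescribed law.

A controlled random walk already shows what can go wrong. Let
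$$R_{t+1}=R_t+a_t+\varepsilon_{t+1},\qquad R_0=0,\qquad a_t\in\{-b,\dots,b\},$$
where the $\varepsilon_t$ are i.i.d. with a finitely supported law $\xi$ on $\mathbb Z$. The last noise term cannot be corrected. Hence the generating function of $R_T$ is divisible by that of $\xi$. Moreover, for every $\theta\ne0$,
$$\Big|\frac1{\theta T}\log\mathbb E e^{\theta R_T}-\frac1\theta\log \mathbb Ee^{\theta\varepsilon_1}\Big|\le b .$$

The first condition consists of a bounded number of linear equations. The second sees the target only on the exponential scale. An exact match, in contrast, prescribes a number of probabilities proportional to $T$, most of them exponentially small. We show that the two conditions are nevertheless sufficient for regular targets and large $T$, provided the inequality holds with a margin.

### 1.2. Extension to General Finite Models

In a general MDP the first obstruction is encoded by a polynomial $\Delta$. Its zeros are the complex points at which no policy can influence the generating function of the reward. The second is encoded by the smallest and largest risk-sensitive gains $\underline g(\theta)$ and $\overline g(\theta)$.

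Let $g^\star(\theta)$ be the corresponding gain of the target. Theorem 9 states that
$$\underline g(\theta)\le g^\star(\theta)\le\overline g(\theta)\qquad\text{for all }\theta\in[-\infty,\infty]$$
is necessary for exact matching over long horizons. If the inequalities are strict, only the divisibility condition remains. Each inequality may be witnessed by a different policy, and none of these policies need resemble the target.

### 1.3. Literature Review

Bäuerle, Göll and Jaśkiewicz (2025) derive a Bellman equation on the joint laws of state and cumulative reward. Pires et al. (2025) develop dynamic programming for functionals of the return law, and Lazzati and Metelli (2025) use return matching for imitation learning. These works optimize over the reachable set at a given horizon. Convex separation describes that set by one inequality for every utility function. We show that asymptotically the exponential utilities of Howard and Matheson (1972) suffice, together with the divisibility condition. The same utilities are singled out for a different reason by Marthe, Garivier and Vernade (2023), who study which functionals admit dynamic programming.

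The closest results concern stochastic dominance without control. Aubrun and Nechita (2009) show that strict inequalities between all entropic certainty equivalents of two bounded laws imply dominance between their large convolution powers. They also obtain dominance after adding an independent "catalyst". See also Fritz (2020) and Mu et al. (2024). We take the form of our condition and the idea of a catalyst from this literature. Under strict inequalities, dominance tolerates subexponential errors in tail probabilities and follows from Cramér's theorem. Equality in law tolerates no error, and it meets an algebraic obstruction that dominance does not see.

The first half of the proof of Lemma 5 establishes a local-global principle for positive polynomial solutions of a linear equation. Such principles are due to Einsiedler, Mouat and Tuncel (2003) and Dong (2022). Lemma 6 uses the splitting technique of Nummelin (1978). Lemma 8 adapts the Bernoulli part decomposition from local limit theory (McDonald, 1979).

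### 1.4. Summary and Organization of the Article

Section 2 gives the model and the assumptions. Section 3 constructs the travelling wave and states three further tools. Section 4 proves the main theorem. Section 5 applies it to the random walk above, to classical MDPs and to the question of uniqueness. The remaining proofs are in the Appendix.

## 2. The Problem and Assumptions

### 2.1. Problem Formulation

The state space $\mathcal S$ and the action space $\mathcal A$ are finite. Given $(s,a)$, the next state and the reward are drawn from a kernel $p(s',r\mid s,a)$ on $\mathcal S\times\{-M,\dots,M\}$. Rational rewards are covered by rescaling. Policies $\sigma$ are randomized and history-dependent, and $R_t$ is the sum of the first $t$ rewards.

We identify a finitely supported measure $G$ on $\mathbb Z$ with the Laurent polynomial $G(z)=\sum_kG[k]z^k$. Products are thus convolutions. Inequalities, minima and absolute values of polynomials are taken coefficientwise. The extreme points of the support are $\operatorname{ord}G$ and $\deg G$. A *law* is a finitely supported probability measure on $\mathbb Z$.

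Let $G^\sigma_{t,s}$ be the law of $R_t$ under $\sigma$ from the initial state $s$. The *reachable set* $\mathcal R_t(s)$ consists of all these laws. It is the convex hull of the finitely many laws given by deterministic policies. For a target $\mu$ and an integrable weight $w>0$, the loss of Bäuerle and Vasileiadis is
$$\mathcal L(\sigma)=\int_{\mathbb R}\big|\mu(e^{iu})-G^\sigma_{T,s_0}(e^{iu})\big|^2w(u)\,du. \tag{1}$$
Its minimum is zero if and only if $\mu\in\mathcal R_T(s_0)$.

The entropic certainty equivalent of a law $G$ is
$$K_\theta(G)=\theta^{-1}\log G(e^\theta).$$
At $\theta=-\infty,0,\infty$ it is defined as $\operatorname{ord}G$, the mean and $\deg G$, respectively. It is continuous and nondecreasing on $[-\infty,\infty]$. We put
$$\underline v_n(s,\theta)=\min_\sigma K_\theta(G^\sigma_{n,s}),\qquad \overline v_n(s,\theta)=\max_\sigma K_\theta(G^\sigma_{n,s}).$$
Both extrema are attained by deterministic policies, so they are continuous in $\theta$.

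### 2.2. Lifted Formulation

A *configuration* is a vector $X=(X_s)_{s\in\mathcal S}$ of nonnegative Laurent polynomials. It represents a measure on pairs of state and cumulative reward. Its reward marginal is $\bar X=\sum_sX_s$ and its mass is $\bar X(1)$. The unit mass at $(s,0)$ is denoted by $e_s$.

We write $X\xrightarrow{t}X'$ if some policy carries $X$ to $X'$ in $t$ steps. The policy may use auxiliary random variables. This creates no new configurations, because it can be replaced by the conditional laws of $a_t$ given $(s_t,R_t)$; see the proof of Proposition 2.1 in Bäuerle, Göll and Jaśkiewicz (2025).

Consequently such relations can be concatenated, added, and multiplied by nonnegative polynomials. They can also be *restricted*: if $X\xrightarrow tX'$ and $0\le Y\le X$, the same policy gives $Y\xrightarrow tY'$ with $Y'\le X'$.

### 2.3. Assumptions and Some Implications

#### 2.3.1. Assumptions on the model

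**Assumption 1.**

(i) Every stationary deterministic policy makes the state process irreducible.

(ii) There is $n_0$ such that, for all $s,s'$, the rewards of the possible $n_0$-step paths from $s$ to $s'$ include two consecutive integers.

**Lemma 2.** *For every $\theta\in[-\infty,\infty]$ the limits*
$$\underline g(\theta)=\lim_n\underline v_n(s,\theta)/n,\qquad\overline g(\theta)=\lim_n\overline v_n(s,\theta)/n$$
*exist and do not depend on $s$. If $g$ is continuous on $[-\infty,\infty]$ and $\underline g<g<\overline g$ everywhere, there are $\delta>0$ and $n_1\ge n_0$ such that*
$$\underline v_n(s,\theta)\le n(g(\theta)-\delta),\qquad \overline v_n(s,\theta)\ge n(g(\theta)+\delta) \tag{2}$$
*for all $n\ge n_1$, all $s$ and all $\theta$.*

The proof is in the Appendix. The next lemma defines the algebraic obstruction.

**Lemma 3.** *There is a Laurent polynomial $\Delta$ such that, for all $s$ and all large $t$, the differences $G^\sigma_{t,s}-G^{\sigma'}_{t,s}$ generate the ideal $(\Delta)$ of $\mathbb R[z,z^{-1}]$. For every $t$ and $s$ these differences lie in $(\Delta)$. Moreover, $\Delta(1)=0$.*

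*Proof.* Let $\mathcal J_{t,s}$ be the ideal generated by the differences. By Assumption 1(ii), any two states are joined by paths of every length at least $n_0$. Changing a policy only after one such path shows that $\mathcal J_{t,s'}\subseteq\mathcal J_{t',s}$ whenever $t'\ge t+n_0$.

The union of all these ideals is therefore an ideal, and it is principal. Its generator $\Delta$ lies in one $\mathcal J_{t,s'}$, hence in all $\mathcal J_{t',s}$ with $t'\ge t+n_0$. Finally, differences of laws vanish at $z=1$. ∎

We also need a consequence of Assumption 1(ii). For every configuration $F$ and every sufficiently large $N$, there are $\kappa>0$ and $k\in\mathbb Z$ such that uniformly random actions give
$$e_s\xrightarrow{N}X\quad\text{with}\quad X\ge\kappa z^kF,\qquad\text{for every }s. \tag{3}$$
To see this, go from $s$ to a fixed state in $n_0$ steps, make $i$ loops of length $n_0$ there, and go to $s'$ in fewer than $2n_0$ steps. The loops produce $i+1$ consecutive rewards. The two connecting paths shift them by at most $3n_0M$. So an interval of length at least $i-6n_0M$ is available for all pairs $(s,s')$ at once.

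#### 2.3.2. Assumptions on the target

We consider target laws $\mu_T$, where $T$ ranges over an infinite set of horizons. A continuous function on a compact interval is extended to $\mathbb R$ by its boundary values.

**Assumption 2.**

(i) The support of $\mu_T$ is an integer interval $[l_T,h_T]$, with $l_T/T\to l$ and $h_T/T\to h$. Uniformly on it,
$$\mu_T[k]=\exp\big(-TI(k/T)+o(T)\big),$$
where $I:[l,h]\to[0,\infty)$ is continuous and convex with a unique zero.

(ii) We have $\mu_T=\rho_T\nu^{q_T}$ with $\liminf q_T/T>0$. Here $\nu$ is a fixed law whose support is an integer interval with at least two points. The law $\rho_T$ has interval support, and the ratios of its neighbouring weights are uniformly $e^{o(T)}$.

**Remark 4.** The basic example is $\mu_T=\nu^T$, with $I$ the Cramér function of $\nu$; see Section 6.4. More generally, let $J\ge0$ be continuous and convex on a compact interval, with a unique zero. Take $\rho_T[k]\propto e^{-TJ(k/T)}$ for $k/T$ in this interval, and convolve with $\lceil\epsilon T\rceil$ fair coins, where $\epsilon>0$ is arbitrarily small. Then Assumption 2 holds, with $I$ the infimal convolution of the two rates.

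We call a convex function $\Gamma:\mathbb R\to\mathbb R$ a *profile* if $\Gamma(0)=0$, if $\Gamma$ is differentiable at $0$, and if $\Gamma(\theta)-\max(l_\Gamma\theta,h_\Gamma\theta)$ is bounded for some $l_\Gamma<h_\Gamma$. Then $g_\Gamma(\theta)=\Gamma(\theta)/\theta$ extends continuously to $[-\infty,\infty]$. The Legendre transform $I_\Gamma$ is finite and continuous on $[l_\Gamma,h_\Gamma]$, and we regard it as a function on this interval.

A sequence of laws $H$ *has profile $\Gamma$ at speed $t\to\infty$* if, uniformly in $\theta\in\mathbb R$,
$$\log H(e^\theta)=t\,\Gamma(\theta)+o(t)(1+|\theta|).$$
In that case
$$K_\theta(H)/t\to g_\Gamma(\theta)\quad\text{uniformly on }[-\infty,\infty]. \tag{4}$$
Indeed, convergence is immediate for $\theta\neq0$, the functions are monotone, and the limit is continuous. Also, uniformly for $\operatorname{ord}H\le k\le\deg H$,
$$H[k]\le\inf_\theta e^{-\theta k}H(e^\theta)\le\exp\big(-tI_\Gamma(k/t)+o(t)\big). \tag{5}$$
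For this, restrict the infimum to $|\theta|\le\Theta$. By Dini's theorem, $\max_{|\theta|\le\Theta}(\theta y-\Gamma(\theta))$ increases to $I_\Gamma(y)$ uniformly on $[l_\Gamma,h_\Gamma]$ as $\Theta\to\infty$.

Under Assumption 2, the targets have the profile
$$\Lambda(\theta)=\max_{l\le y\le h}(\theta y-I(y))$$
at speed $T$, and $I_\Lambda=I$. We write
$$g^\star(\theta)=g_\Lambda(\theta)=\lim_TK_\theta(\mu_T)/T .$$
For $\mu_T=\nu^T$ this is simply $K_\theta(\nu)$.

## 3. Building Blocks of the Policy

In this section we suppose that Assumptions 1 and 2 hold and that
$$\underline g(\theta)<g^\star(\theta)<\overline g(\theta)\qquad\text{for all }\theta\in[-\infty,\infty]. \tag{6}$$
We take $\delta$ and $n_1$ from Lemma 2 with $g=g^\star$. A pair $(B,n)$ of a law and an integer $n\ge n_1$ is *admissible* if
$$|K_\theta(B)/n-g^\star(\theta)|\le\delta/2\qquad\text{for all }\theta.$$
By (2), the support of $B$ then lies in $[-nM,nM]$.

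### 3.1. A Travelling Wave

An admissible law need not be reachable in $n$ steps. However, there is an initial configuration on which $n$ steps of control act exactly as convolution with it.

**Lemma 5.** *Let $(B,n)$ be admissible. There is a configuration $F$ of mass one, with all components nonzero, such that*
$$F\xrightarrow{n}BF .$$
*Moreover, there is a constant $A$ with the following property. For every configuration $X$ and every $t$, we have $X\xrightarrow tX'$ for some $X'$ satisfying*
$$\bar X'(e^\theta)\le e^{A(1+|\theta|)}B(e^\theta)^{t/n}\,\bar X(e^\theta)\qquad\text{for all }\theta\in\mathbb R. \tag{7}$$

We call $F$ a *wave* for $(B,n)$.

*Proof.* Call a rational function *positive* if it is finite and strictly positive on $(0,\infty)$. Let $\sigma$ range over the deterministic $n$-step policies. Fix $s$ and put
$$d_\sigma=\frac{G^\sigma_{n,s}-B}{z-1}.$$
This is a Laurent polynomial. For every real $\theta$, including $\theta=0$, the number $d_\sigma(e^\theta)$ has the sign of $K_\theta(G^\sigma_{n,s})-K_\theta(B)$. By (2), both signs occur among the $d_\sigma(x)$ at every $x>0$.

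Let $\omega_\sigma=z^{\operatorname{ord}d_\sigma}(1+z)^{\deg d_\sigma-\operatorname{ord}d_\sigma}$, with $\omega_\sigma=1$ if $d_\sigma=0$. Then $f_\sigma=d_\sigma/\omega_\sigma$ is a polynomial in $y=z/(1+z)$. Unless it vanishes identically, it is nonzero at $y=0$ and $y=1$. Hence the vector $f(y)$ has entries of both signs for every $y$ in the closed interval $[0,1]$.

The equation $\sum_\sigma f_\sigma(y)e^{\tau f_\sigma(y)}=0$ therefore has a unique root $\tau(y)$, which is continuous in $y$. Approximate the vector $(e^{\tau f_\sigma})_\sigma$ uniformly on $[0,1]$ by a vector $v$ of polynomials. For a sufficiently good approximation, the rational vector
$$u=v-\frac{\langle v,f\rangle}{\langle f,f\rangle}f$$
has positive entries. It is orthogonal to $f$. Normalizing the functions $u_\sigma/\omega_\sigma$ gives positive rational functions $\pi_{s\sigma}(z)$ with
$$\sum_\sigma\pi_{s\sigma}=1,\qquad\sum_\sigma\pi_{s\sigma}G^\sigma_{n,s}=B .$$

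Now define
$$Q_{ss'}=B^{-1}\sum_\sigma\pi_{s\sigma}\,\mathbb E_s^\sigma\big[z^{R_n};\,s_n=s'\big].$$
The rows of $Q$ sum to one, and its entries are positive because $n\ge n_0$. Its stationary probability vector $\phi$ is rational in $z$ by Cramer's rule, and positive by the Perron–Frobenius theorem.

By Pólya's theorem, a polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by a sufficiently large power of $1+z$ (Hardy, Littlewood and Pólya, 1952, Theorem 56). Clearing denominators first, we find a positive polynomial $D$ such that all
$$F_{s\sigma}=D\phi_s\pi_{s\sigma}$$
are nonzero polynomials with nonnegative coefficients.

Put $F_s=\sum_\sigma F_{s\sigma}=D\phi_s$, and play $\sigma$ on the portion $F_{s\sigma}$. After $n$ steps the component at $s'$ is
$$\sum_sD\phi_sBQ_{ss'}=BF_{s'}.$$
Normalizing the mass proves the first claim.

For the second claim, let $\kappa z^k$ be a monomial of $F_s$. Then $e_s\le\kappa^{-1}z^{-k}F$. By restriction, $e_s$ can be carried in $in$ steps to a configuration below $\kappa^{-1}z^{-k}B^iF$. Take $i=\lfloor t/n\rfloor$, play the remaining steps arbitrarily, and sum over the atoms of $X$. This gives (7). ∎

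### 3.2. Entering and Leaving the Wave

The process starts at a point mass and must end at the target, so the wave has to be created and removed again. The next three lemmas are proved in the Appendix. The first puts almost all of the mass on the wave.

**Lemma 6.** *Let $(B,n)$ be admissible with wave $F$. There is $c_1>0$ such that, for all large $j$, all $s$ and all integers $|d|\le c_1j$,*
$$z^de_s\xrightarrow{jn}(B^j-U)F+J,$$
*where $0\le U\le B^j$, $J$ is a configuration, and $U(1)=\bar J(1)\le e^{-c_1j}$.*

The missing part $U$ has small mass, but it may contain almost the whole of the tails. The second lemma supplies these tails while controlling the surplus.

**Lemma 7.** *Let $F$ be a configuration. Let the laws $H$ have profile $\Gamma$ at speed $t$, with $|g_\Gamma-g^\star|\le\delta/4$. There is $c_0>0$ such that, for every $c\in[0,c_0]$, every $\eta>0$, every $s$ and all large $t$, we have $e_s\xrightarrow tX$ for some $X$ with*
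$$\bar X(e^\theta)\le e^{ct+\eta t(1+|\theta|)}H(e^\theta)\ \text{ for all }\theta\in\mathbb R,\qquad X\ge e^{-\eta t}\,H^{(c)}F, \tag{8}$$
*where $H^{(c)}[k]=\min(e^{ct}H[k],1)$.*

The third lemma extracts the required factors from the target.

**Lemma 8.** *Let $B$ and $C$ be laws, and put $W_T=[l_T-\operatorname{ord}C,\ h_T-\deg C]$. There are $\gamma_0,c>0$ such that, for large $T$ and every $j\le\gamma_0T$, some law $H$ satisfies*
$$|\mu_T-CB^jH|\le e^{-cT}\mu_T,\qquad (B^jH)[k]\ge e^{-TI(k/T)-o(T)}\ \text{ uniformly for }k\in W_T. \tag{9}$$

## 4. Exact Matching

**Theorem 9.** *Let Assumptions 1 and 2 hold, and fix an initial state $s_0$.*

*(a) If $\mu_T\in\mathcal R_T(s_0)$ for infinitely many $T$, then $\underline g\le g^\star\le\overline g$ on $[-\infty,\infty]$.*

*(b) If the strict inequalities (6) hold, there is $c>0$ such that for all large $T$ some policy satisfies*
$$|G^\sigma_{T,s_0}[k]-\mu_T[k]|\le e^{-cT}\mu_T[k]\qquad\text{for all }k\in\mathbb Z. \tag{10}$$

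*(c) If (6) holds and $T$ is large, then $\mu_T\in\mathcal R_T(s_0)$ if and only if*
$$\Delta\ \text{ divides }\ \mu_T-G^\sigma_{T,s_0} \tag{11}$$
*for one, and hence for every, policy $\sigma$. In particular, if $\Delta=z-1$, then $\mu_T$ is matched exactly for all large $T$.*

By Section 2.2, the policies can be taken of the form $\pi_t(a\mid s_t,R_t)$. Even when (11) fails, part (b) bounds the optimal loss (1) by $e^{-2cT}\int w$.

*Proof.* For (a), divide $\underline v_T(s_0,\theta)\le K_\theta(\mu_T)\le\overline v_T(s_0,\theta)$ by $T$ and pass to the limit. The necessity of (11), and its independence of $\sigma$, follow from Lemma 3. We now assume (6) and construct the policy.

**Step 1: Constants.** By (4) we can fix $n$ so large that both
$$B_-=\mu_n\qquad\text{and}\qquad B=\mu_n\,(z^{-1}+2+z)/4$$
are admissible with block length $n$. Then
$$B(e^\theta)=e^{\psi(\theta)}B_-(e^\theta),\qquad \psi(\theta)=2\log\cosh(\theta/2).$$
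We have $0\le\psi(\theta)\le|\theta|$. Outside any neighbourhood of zero, $\psi$ is bounded below by a positive multiple of $1+|\theta|$.

Let $F$ be a wave for $(B,n)$, and take $c_1$ from Lemma 6. Fix $N\ge n_1$ so large that Lemma 3 applies with $t=N$. Let $\Pi$ be the set of deterministic $N$-step policies, and put
$$C=\frac1{|\Pi|}\sum_{s}\sum_{\sigma\in\Pi}F_sG^\sigma_{N,s}.$$

Take $\gamma_0$ from Lemma 8 for $B$ and $C$. Choose $\gamma>0$ with $2\gamma\le\gamma_0$ and $8n\gamma\le1$. We take it so small that, for $0\le\alpha\le2\gamma$, the function
$$\Gamma_\alpha(\theta)=\frac{\Lambda(\theta)-\alpha\log B(e^\theta)}{1-n\alpha}$$
has distinct asymptotic slopes and satisfies $|\Gamma_\alpha(\theta)/\theta-g^\star(\theta)|\le\delta/4$.

Next choose $\gamma'\in(0,\gamma]$ and $c_2>0$ such that
$$\gamma\psi(\theta)+\gamma'(c_1-2nM|\theta|)\ge c_2(1+|\theta|)\qquad\text{for all }\theta\in\mathbb R. \tag{12}$$
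This is possible. For $|\theta|\le c_1/(4nM)$ the left side is at least $\gamma'c_1/2$. For all other $\theta$ the first term dominates once $\gamma'$ is small.

Put $j=\lfloor\gamma T\rfloor$ and $j'=\lfloor\gamma'T\rfloor$, and define the times
$$t_2=T-N,\qquad t_1=t_2-nj,\qquad t_0=t_1-nj'.$$
For large $T$ they are all at least $T/2$. Let $H$ be given by Lemma 8 with exponent $j+j'$, and put
$$H_1=B^{j'}H,\qquad V=B^jH_1 .$$
By (9), $H$ has profile $\Gamma_{\gamma+\gamma'}$ at speed $t_0$, and $H_1$ has profile $\Gamma_\gamma$ at speed $t_1$. These two functions are convex because they are limits of convex functions.

One more constant $\eta>0$ will be fixed in Step 4. The constants $c_3$ and $c_4$ below do not depend on it.

**Step 2: Entering the wave.** Apply Lemma 7 to $H$ with $c=0$. This gives $e_{s_0}\xrightarrow{t_0}X$ with
$$\bar X(e^\theta)\le e^{\eta T(1+|\theta|)}H(e^\theta).$$
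Draw an independent auxiliary variable $Y\sim H$.

Both $R_{t_0}$ and $Y$ concentrate near $mt_0$, where $m=\Gamma_{\gamma+\gamma'}'(0)$. Indeed, put $\epsilon=c_1\gamma'/3$ and choose $\vartheta\in(0,1]$ with
$$\Gamma_{\gamma+\gamma'}(\pm\vartheta)\mp m\vartheta\le\epsilon\vartheta/4 .$$
If $\eta\le\epsilon\vartheta/8$ and $T$ is large, Chernoff's bound shows that each variable deviates from $mt_0$ by more than $\epsilon T$ with probability at most $e^{-\epsilon\vartheta T/3}$.

Set aside the part $J_1\le X$ on which $|R_{t_0}-Y|>c_1j'$. On the rest, apply Lemma 6 for $j'$ blocks, translated by $Y$. At time $t_1$ this yields a configuration
$$(H_1-U)F+J_2,\qquad 0\le U\le H_1 .$$
There is $c_3>0$, independent of $\eta$, with
$$U(1)=\bar J_1(1)+\bar J_2(1)\le e^{-c_3T}.$$
From each starting point the attempt fails with probability at most $e^{-c_1j'}$, and the reward changes by at most $nMj'$. Hence
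$$\bar J_2(e^\theta)\le e^{-c_1j'+nMj'|\theta|}\bar X(e^\theta).$$

**Step 3: Supplying the tails.** Decrease $c_3$ so that it is at most the constant $c_0$ of Lemma 7 for $H_1$, and require $\eta\le c_3/2$. Let $e_{s_0}\xrightarrow{t_1}X'$ be given by that lemma for $H_1$ with $c=c_3$. Put
$$\beta=e^{-(c_3-\eta)t_1}\le e^{-c_3T/4}.$$
Since $U[k]\le\min(H_1[k],e^{-c_3t_1})$, the second inequality in (8) gives $\beta X'\ge UF$. Thus $J_3=\beta X'-UF$ is a configuration. Its mass is at most $\beta$, and by the first inequality in (8),
$$\bar J_3(e^\theta)\le e^{2\eta T(1+|\theta|)}H_1(e^\theta).$$

Run the policy of Step 2 on the mass $e_{s_0}$ and this second policy on the mass $\beta e_{s_0}$. Together they produce exactly $H_1F$ at time $t_1$, apart from the three remainders $J_1,J_2,J_3$.

**Step 4: Suppressing the remainders.** The wave carries $H_1F$ to $VF$ at time $t_2$. For the last $N$ steps we play a uniformly chosen $\sigma\in\Pi$ on this part. Its terminal reward marginal is $CV$.

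Continue each $J_i$ until time $T$ with the policy from (7) for the narrower law $B_-$. Let $Z_i$ be the resulting reward marginal. By (9),
$$\mu_T(e^\theta)\ge e^{-O(1)(1+|\theta|)}B(e^\theta)^{j+j'}H(e^\theta).$$
Combine this with Steps 2 and 3, and use $B(e^\theta)\ge e^{-nM|\theta|}$ for $Z_2$. For large $T$ and all real $\theta$ we obtain
$$\frac1T\log\frac{Z_i(e^\theta)}{\mu_T(e^\theta)}\le3\eta(1+|\theta|)-\gamma\psi(\theta),\qquad i=1,3, \tag{13}$$
$$\frac1T\log\frac{Z_2(e^\theta)}{\mu_T(e^\theta)}\le3\eta(1+|\theta|)-\gamma\psi(\theta)-\gamma'(c_1-2nM|\theta|). \tag{14}$$

Near $\theta=0$ we use the small mass of $Z_1$ and $Z_3$ instead of (13). These measures and $\mu_T$ are supported in $[-MT,MT]$. So the left side of (13) is at most $-c_3/4+2M|\theta|$, which is at most $-c_3/8$ for $|\theta|\le c_3/(16M)$. For all other $\theta$ we have $\gamma\psi(\theta)\ge c_4(1+|\theta|)$ with some $c_4>0$.

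Now fix $\eta\le\min(c_2,c_4)/4$, subject to the two earlier restrictions. By (12), (13) and (14), the sum $Z=Z_1+Z_2+Z_3$ satisfies
$$Z(e^\theta)\le e^{-c_5T}\mu_T(e^\theta)\qquad\text{for all }\theta\in\mathbb R,$$
with some $c_5>0$. Letting $\theta\to\pm\infty$ shows that $Z$ is supported in $[l_T,h_T]$. On this interval, (5) and Assumption 2(i) give
$$Z[k]\le e^{-c_5T}\inf_\theta e^{-\theta k}\mu_T(e^\theta)\le e^{-c_5T+o(T)}\mu_T[k].$$

After division by the total mass $1+\beta$, we have a policy with law
$$G=\frac{CV+Z}{1+\beta}.$$
Together with (9), this proves (b).

**Step 5: Removing the error.** Assume (11). At time $t_2$ and in state $s$, the main part of our policy assigns the measure $F_sV/(|\Pi|(1+\beta))$ to each $\sigma\in\Pi$. We may add signed polynomials $u_{s\sigma}$ to these measures, provided that
$$\sum_\sigma u_{s\sigma}=0,\qquad|u_{s\sigma}|\le\frac{F_sV}{2|\Pi|}. \tag{15}$$
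The terminal law then changes by $\sum_{s,\sigma}u_{s\sigma}G^\sigma_{N,s}$. It remains to write $E=\mu_T-G$ in this form.

Call a sequence of Laurent polynomials $u$, possibly complex, *negligible* if it is supported within bounded distance of $[l_T,h_T]$ and
$$|u[k]|\le e^{-TI(k/T)-cT}$$
for some $c>0$ and all large $T$. By (10), $E$ is negligible. Sums of negligible sequences are negligible, and so are their products with fixed Laurent polynomials.

Exact division by a fixed nonzero polynomial also preserves negligibility. It suffices to treat $u=(z-\zeta)v$ with $\zeta\ne0$. Then
$$v[k]=\sum_{i>k}u[i]\zeta^{i-k-1}=-\sum_{i\le k}u[i]\zeta^{i-k-1}.$$
The function $y\mapsto y\log|\zeta|-I(y)$ is concave on $[l,h]$. On at least one side of $k/T$, it therefore exceeds its value at $k/T$ by at most $o(1)$ over the relevant range. The sum over that side has $O(T)$ terms and is bounded by $e^{-TI(k/T)-cT+o(T)}$.

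We first clear the two ends of the support. Choose $(s,\sigma)$ with $\deg(F_sG^\sigma_{N,s})=\deg C$. By (2) at $\theta=\infty$, some $G^{\sigma'}_{N,s}$ with $\sigma'\in\Pi$ has smaller degree than $G^\sigma_{N,s}$. Hence
$$D_+=F_s(G^\sigma_{N,s}-G^{\sigma'}_{N,s})$$
has degree $\deg C$. Using $\theta=-\infty$, we find a polynomial $D_-$ of the same form with $\operatorname{ord}D_-=\operatorname{ord}C$.

Fix an integer $L$. Perform $L$ steps of long division by $D_+$ from the top, and $L$ steps by $D_-$ from the bottom. For large $T$ this gives
$$E=u_+D_++u_-D_-+E',$$
where $u_\pm$ are supported in $W_T$ and $E'$ is supported in $[l_T+L,h_T-L]$. All three are negligible.

The polynomials $E$ and $D_\pm$ are divisible by $\Delta$, and $\Delta\ne0$ because $D_+\neq0$. So $v=E'/\Delta$ is a negligible Laurent polynomial. By Lemma 3 there are fixed Laurent polynomials $b_\sigma$ with
$$\sum_\sigma b_\sigma=0,\qquad\sum_\sigma b_\sigma G^\sigma_{N,s_0}=\Delta .$$
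Therefore
$$E=u_+D_++u_-D_-+\sum_\sigma b_\sigma v\,G^\sigma_{N,s_0}. \tag{16}$$

Choose $i$ with $F_{s_0}[i]>0$. If $L$ is large enough, independently of $T$, every $b_\sigma v$ is supported in $i+W_T$. The lower bound for $V$ in (9) now gives
$$|u_\pm|\le o(1)V,\qquad|b_\sigma v|\le o(1)F_{s_0}V .$$
Thus (16) is a change of the form (15) for large $T$. The changed policy has law exactly $\mu_T$. ∎

**Remark 10.** The theorem does not decide the boundary case in which $g^\star$ touches $\underline g$ or $\overline g$. We have not estimated how large $T$ must be, and continuous state spaces are not covered. Since $\mathcal R_T(s_0)$ is convex, finite mixtures of the matched targets are matched too, including multimodal ones. General nonconvex rate functions are not treated.

## 5. Applications

### 5.1. The Controlled Random Walk

Return to Section 1.1, with $b\ge1$ and with $\xi$ supported on an interval. There is one state, and Assumption 1 holds. The constant actions $\mp b$ are extremal, so
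$$\underline g(\theta)=K_\theta(\xi)-b,\qquad\overline g(\theta)=K_\theta(\xi)+b.$$
Every reachable law is $\xi$ times a law, and the one-step differences include $(z-1)\xi$. Hence $\Delta=(z-1)\xi$.

Let the targets satisfy Assumption 2 and $|g^\star(\theta)-K_\theta(\xi)|<b$ on $[-\infty,\infty]$. By Theorem 9, for large $T$ the law $\mu_T$ is reachable exactly when $\xi$ divides it as a polynomial.

For a concrete case take $b=1$ and the following laws on $\{-2,\dots,2\}$:
$$\xi=\tfrac1{10}(1,1,6,1,1),\qquad\nu=\tfrac1{10}(3,1,2,1,3).$$
For $x>1$ we have $\nu(x)-\xi(x)=(x-x^{-1})^2/5>0$ and
$$10\big(x\xi(x)-\nu(x)\big)=x(x-1)^2+4x-1-3x^{-2}>0 .$$
Both laws are symmetric and have the same support. Hence $|K_\theta(\nu)-K_\theta(\xi)|<1$ on $[-\infty,\infty]$, and $\xi\nu^{T-1}$ is reachable for all large $T$.

This cannot be done by converting each noise term separately: since $\nu[2]>\xi[1]+\xi[2]$, no coupling keeps $\xi$ and $\nu$ within distance one. Nor can it be done without feedback for $T\ge2$, because the law would be divisible by $\xi^T$, while $\xi$ and $\nu$ are coprime. By coprimality, $\nu^T$ is never reachable, although (10) holds for it.

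The example also shows that some local smoothness is needed. Every reachable law satisfies $G\le6(z+z^{-1})G$. Multiply every second weight of $\nu^T$ by $T^{-2}$ and renormalize. This preserves Assumption 2(i) and (6), but it makes (10) impossible.

### 5.2. Classical MDPs

**Corollary 11.** *Suppose that all transition probabilities $p(s'\mid s,a)$ are positive and that the rewards $r(s,a)$ are deterministic integers. Suppose also that the differences $r(s,a)-r(s,a')$ have greatest common divisor one. Let $\nu$ be a law whose support is an integer interval with at least two points. If*
$$\underline g(\theta)<K_\theta(\nu)<\overline g(\theta)\qquad\text{for all }\theta\in[-\infty,\infty],$$
*then for all large $T$ some policy gives $R_T$ exactly the law of a sum of $T$ independent variables with law $\nu$. If $K_\theta(\nu)\notin[\underline g(\theta),\overline g(\theta)]$ for some $\theta$, no such policy exists for large $T$.*

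*Proof.* Every sequence of states is possible. By Bézout's identity, some sequence of states admits two sequences of actions whose total rewards differ by one. So Assumption 1 holds. By Lemma 3, $\Delta$ divides all $z^{r(s,a)}-z^{r(s,a')}$, and therefore $\Delta=z-1$. Apply Theorem 9. ∎

For finite $\theta$ the gains are the values of classical average reward and risk-sensitive problems, which can be solved by policy iteration (Howard and Matheson, 1972). At the endpoints the condition reads
$$\min_s\min_ar(s,a)<\operatorname{ord}\nu<\min_s\max_ar(s,a),$$
$$\max_s\min_ar(s,a)<\deg\nu<\max_s\max_ar(s,a).$$
The criterion involves neither the horizon nor an augmented state.

### 5.3. Non-uniqueness of Optimal Policies

**Corollary 12.** *Let Assumptions 1 and 2 and (6) hold, with $\Delta=z-1$. There is $\epsilon>0$ such that, for all large $T$, every policy for the first $\lfloor\epsilon T\rfloor$ steps can be continued so that $R_T$ has law $\mu_T$ and is independent of the history of those steps.*

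*Proof.* It suffices to find $\epsilon>0$ such that, for large $T$,
$$z^{-k}\mu_T\in\mathcal R_{T-t}(s)\qquad\text{for all }t\le\epsilon T,\ |k|\le Mt,\ s\in\mathcal S.$$
If there were no such $\epsilon$, there would be counterexamples $(T_i,t_i,k_i)$ with $T_i\to\infty$ and $t_i/T_i\to0$. Passing to a subsequence, we may assume that they have the same $s$ and that $T_i-t_i$ is increasing. Along these horizons the laws $z^{-k_i}\mu_{T_i}$ satisfy Assumption 2 with the same $I$. This contradicts Theorem 9(c). ∎

For the imitation problem proposed by Bäuerle and Vasileiadis (2026), this means that even exact knowledge of such a return law places no restriction on the first $\epsilon T$ decisions of the opponent.

## 6. Appendix

### 6.1. Proof of Lemma 2

We treat $\overline v_n$. Changing the signs of the rewards and of $\theta$ gives the statements for $\underline v_n$.

Put $a_n(\theta)=\min_s\overline v_n(s,\theta)$. Concatenating optimal policies shows that $a_{n+n'}\ge a_n+a_{n'}$. Since $|a_n|\le Mn$, the sequence $a_n/n$ converges. We show that for each $\theta$ the oscillation of $\overline v_n(\cdot,\theta)$ is bounded in $n$.

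Let $m=|\mathcal S|$ and fix a state. Starting from this state alone, repeatedly add all states from which every action leads into the current set with positive probability. This exhausts $\mathcal S$, since otherwise the complement would be closed under a stationary deterministic policy. Hence there is $\epsilon>0$ such that, from any state and under any policy, any given state is visited within $m$ steps with probability at least $\epsilon$.

Note also that $|\overline v_{n+1}-\overline v_n|\le M$. For real $\theta\ne0$ and $n\ge m$, it follows that
$$\overline v_n(s,\theta)\le\overline v_n(s',\theta)+2mM+|\theta|^{-1}\log(1/\epsilon).$$
For $\theta>0$, start in $s'$ and switch to an optimal policy on reaching $s$. For $\theta<0$, start in $s$ with any policy and wait for a visit to $s'$. In both cases, bound $\mathbb Ee^{\theta R_n}$ below by restricting to the event that the visit occurs within $m$ steps.

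The bound extends to $\theta=\pm\infty$ by continuity. For $\theta=0$, the switching policy loses at most $2M$ times the expected hitting time, which is at most $m/\epsilon$. This proves the first assertion.

For the second, fix $\theta$ and choose $n'$ with $a_{n'}(\theta)/n'>g(\theta)$. By continuity this holds with a positive margin on a neighbourhood of $\theta$. Since
$$a_n\ge\lfloor n/n'\rfloor a_{n'}-Mn',$$
the inequality $a_n/n>g$ holds there with half that margin for all large $n$. Compactness of $[-\infty,\infty]$ gives (2). ∎

### 6.2. Proof of Lemma 6

Put $L=2nM$. Apply (3) to the configuration $F\sum_{|i|\le L}z^i$, with $N=qn$ a multiple of $n$. This gives constants $\kappa$ and $k$. Let $y=q\operatorname{ord}B$.

The controller simulates a random walk $Y$, started at $0$, which makes one independent step with law $B$ in each block of $n$ time steps. Let $R$ be the current cumulative reward, started at $d$, and put
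$$D=R-Y+k-y .$$
We play in rounds of two types.

If $|D|>L$, the round lasts one block. By (2) at $\theta=0$ and admissibility, we can choose a policy under which $|D|$ decreases in expectation by at least $n\delta/2$. It changes by at most $L$.

If $|D|\le L$, the round lasts $q$ blocks and the actions are uniform. By (3), the conditional law of the pair of state and reward at the end of the round dominates
$$\kappa z^{R+k-D}F=\kappa z^{Y+y}F.$$
With an auxiliary coin we can therefore define an event of conditional probability $\kappa$, given which this pair has law $z^{Y+y}F$. The round *succeeds* if this event occurs and, independently, the walk moves by exactly $y$. The probability of success is $\kappa_1=\kappa B^q[y]>0$.

Given success and the current position $Y$ of the walk, the pair of state and reward has law $z^YF$. From then on we use the wave policy, translated by this position. After $j$ blocks, the successful mass is thus $F$ times the law of the walk restricted to the event of success. It has the form $(B^j-U)F$ with $0\le U\le B^j$, where $U(1)$ is the probability of no success. The remaining mass is $J$.

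For small $\lambda>0$, each round multiplies $\mathbb E[e^{\lambda|D|};\text{ no success so far}]$ by at most
$$\max\Big\{1-\lambda n\delta/2+\lambda^2L^2,\ (1-\kappa_1)e^{\lambda qL}\Big\}\le e^{-c}$$
for some $c>0$. At least $\lfloor j/q\rfloor$ rounds fit into $j$ blocks. Hence
$$U(1)\le\exp\big(\lambda(|d|+|k-y|)-c\lfloor j/q\rfloor\big).$$
This proves the lemma for sufficiently small $c_1$. ∎

### 6.3. Proof of Lemma 7

Put $I_c=\max(I_\Gamma-c,0)$, and define laws by
$$B_{n,c}[k]\propto e^{-nI_c(k/n)},\qquad\lfloor nl_\Gamma\rfloor-1\le k\le\lceil nh_\Gamma\rceil+1 .$$
As $n\to\infty$, the normalizing constant is $e^{o(n)}$, and
$$\log B_{n,c}(e^\theta)=n\max_{l_\Gamma\le y\le h_\Gamma}\big(\theta y-I_c(y)\big)+o(n)(1+|\theta|).$$
Both estimates are uniform in $c\ge0$. The maximum lies between $\Gamma(\theta)$ and $\Gamma(\theta)+c$.

Along any sequence with $n\to\infty$ and $c\to0$, these laws therefore have profile $\Gamma$ at speed $n$. By (4), there is $c_0>0$ such that $(B_{n,c},n)$ is admissible for all $c\le c_0$ and all large $n$. Fix such an $n$, large in terms of $\eta$. Write $B'=B_{n,c}$, and let $F'$ be a wave for it.

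Write $t=N_1+in+N_2$, where $N_1,N_2$ are bounded and large enough for (3) with $F'$ and $F$, respectively. The policy has three stages.

1. Play uniformly for $N_1$ steps. By (3) this produces a portion $\kappa z^{k_1}F'$.
2. For $i$ blocks, move this portion with the wave, and move the rest with the policy from (7) for $B'$.
3. Play uniformly for $N_2$ steps.

Using (3) once more, the resulting configuration satisfies
$$\bar X(e^\theta)\le e^{O(1)(1+|\theta|)}B'(e^\theta)^{t/n},\qquad X\ge\kappa'z^{k_2}(B')^iF .$$
Here $k_2$ stays bounded and $\kappa'$ stays bounded away from zero as $t\to\infty$. The first estimate gives the first inequality in (8), for $n$ and then $t$ large.

For the second, let $\operatorname{ord}H\le k\le\deg H$. Then $(k-k_2)/i=nk/t+o(1)$, and by (4) this number lies within $o(1)$ of $[nl_\Gamma,nh_\Gamma]$. The integer $k-k_2$ is a sum of $i$ terms, each equal to the floor or the ceiling of this number. For large $t$ these terms lie in the support of $B'$. By uniform continuity of $I_c$,
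$$(B')^i[k-k_2]\ge\exp\big(-tI_c(k/t)-\eta t/2\big),$$
provided $n$ was chosen large enough. On the other hand, (5) gives
$$H^{(c)}[k]\le\exp\big(-tI_c(k/t)+o(t)\big).$$
Together these prove the second inequality in (8). ∎

### 6.4. Proof of Lemma 8

We start with an elementary *neighbour estimate*. Suppose that each of $i$ nonnegative polynomials has interval support and ratios of neighbouring weights at most $A$. Then their product has interval support and ratios at most $iA$. Indeed, if $k+1$ is in the support, every tuple of exponents with sum $k$ has a coordinate that can be raised by one. Each tuple with sum $k+1$ arises in this way from at most $i$ tuples. The other direction is symmetric.

This also verifies Assumption 2(i) for $\nu^T$. The upper bound is Chernoff's. For the lower bound, take the law with mean $k/T$ that minimizes the relative entropy with respect to $\nu$, and approximate it within $O(1/T)$ by an empirical law of $T$ samples. By Stirling's formula, this empirical law has probability $e^{-TI(k/T)+o(T)}$. Its sample sum is within $O(1)$ of $k$, so the neighbour estimate applies.

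Now choose $N$ such that the support of $\nu^N$ is more than twice as wide as those of $B$ and $C$. For $D\in\{B,C\}$, let $H_D$ be a small positive multiple of the uniform law on
$$[\operatorname{ord}\nu^N-\operatorname{ord}D,\ \deg\nu^N-\deg D].$$
Then $DH_D$ has the same support as $\nu^N$. We may therefore arrange that
$$\kappa\nu^N\le DH_D\le\nu^N$$
for some $\kappa\in(0,1)$. Put $E_D=\nu^N-DH_D$ and $m=\lfloor q_T/(2N)\rfloor$.

To extract $C$, use the telescoping identity
$$\nu^{Nm}=CY_1+E_C^m,\qquad Y_1=H_C\sum_{i=0}^{m-1}E_C^i\,\nu^{N(m-1-i)}.$$
Here $0\le E_C^m\le(1-\kappa)^m\nu^{Nm}$ and $Y_1\ge H_C\nu^{N(m-1)}$.

To extract $B^j$, expand $\nu^{Nm}=(BH_B+E_B)^m$. The terms with fewer than $\kappa m/2$ factors $BH_B$ sum to at most
$$2^{\kappa m/2}\big(\tfrac12BH_B+E_B\big)^m\le(2/e)^{\kappa m/2}\nu^{Nm}.$$
For $j\le\kappa m/2$, the other terms sum to $B^jY_2$ with $Y_2\ge0$. By Assumption 2(ii), this covers all $j\le\gamma_0T$ for some $\gamma_0>0$.

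Put $H=\rho_T\nu^{q_T-2Nm}Y_1Y_2$. For some $c>0$ and large $T$,
$$(1-e^{-cT})\mu_T\le CB^jH\le\mu_T,\qquad B^jH\ge\tfrac12H^\flat,$$
where $H^\flat=\rho_T\nu^{q_T-N}H_C$.

The polynomial $H^\flat$ has support $W_T$. Since $q_T=O(T)$, the neighbour estimate shows that its neighbouring weights have ratios $e^{o(T)}$. Moreover, $CH^\flat\ge\kappa\mu_T$. Thus every $k\in W_T$ is within bounded distance of some $i$ with
$$H^\flat[i]\ge\kappa\mu_T[k+\operatorname{ord}C].$$
It follows that $H^\flat[k]\ge e^{-TI(k/T)-o(T)}$ uniformly on $W_T$. Dividing $H$ by its mass, which lies in $[1-e^{-cT},1]$, and decreasing $c$ gives (9). ∎
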